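# Pretraining Votes Twice or Hardly at All: The Exponential Price of Decoy-Free Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining anchors an aligned policy and also supplies the answers that raters compare. Through the second role, adding one answer can promote another. We determine, up to constants, what it costs *any* alignment method based on rankings to remove this decoy effect. Say that a rule has strength $L$ if it suppresses unanimously rejected answers by a factor $L$. We prove that every decoy-free rule lies within $O((1+\mathrm{CE})/L)$ of random dictatorship, where $\mathrm{CE}$ is the pretrained model's cross-entropy on raters' favorites. We then prove that the greatest strength of a decoy-free rule that learns from rankings of length $k$ is $\Theta(\log k)$, however many raters it consults. Best-of-$N$ with a harmonically distributed $N$ attains this order. The impossibility is robust to small decoy effects. With pairwise data, a strong rule must let decoys shift probability by nearly $1/4$, and by nearly $1$ if it suppresses dominated answers on every slate.

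## 1 Introduction: Can the Second Vote Be Abolished?

Redondo (2026) showed that pretraining votes twice in Reinforcement Learning from Human Feedback (RLHF): once through the Kullback-Leibler (KL) anchor and once through the comparison menu. In that paper's example, the answer $b_1$ would receive 20.1% if it faced only its stronger rival. Adding a weak third answer lifts it to 68.1%. The paper proposes repairs that limit the influence of pretraining *weights* on a given slate or set of classes. But pretraining also supplies the slate. Could a better algorithm remove the menu vote altogether?

Eight answers show the obstacle. Give them equal pretraining weight, and split the raters as in Table 1.

| Raters | Ranking |
|---|---|
| One half | $c\succ c_1\succ c_2\succ c_3\succ d\succ d_1\succ d_2\succ d_3$ |
| Other half | $d\succ d_3\succ d_2\succ d_1\succ c\succ c_3\succ c_2\succ c_1$ |

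*Table 1: A witness against every pairwise rule.*

Take a rule that uses pairwise win rates, treats answers symmetrically, and never lets new answers help old ones. On $\{c,d_1,d_2,d_3\}$ every pair is tied, so $c$ gets $1/4$. Hence $c$ gets at most $1/4$ on the full slate, and so does $d$. By symmetry, $\{c_1,c_2,c_3\}$ gets at least $1/4$ there. It therefore gets at least $1/4$ on $\{c,c_1,c_2,c_3\}$, where **every rater prefers $c$**.

**Prior work and contributions.** Decoy and sampling effects are known for particular methods, including Bradley-Terry rewards (Xu et al. 2024; Procaccia, Schiffer, and Zhang 2025), direct preference methods (Chen et al. 2026), and maximal lotteries (Ghasemi, Seddighin, and Seddighin 2026). Sieber et al. (2026) use them to poison trained models.

The closest classical theorem is due to Pattanaik and Peleg (1986): exact freedom from decoys and exact Pareto optimality essentially force random dictatorship. First-choice shares cannot be recovered from incomplete rankings (Halpern, Hossain, and Tucker-Foltz 2024; for pairs, see Kim et al. 2025 and the related impossibility of Sprumont 2025). Together these results settle the endpoint at which dominated answers get probability zero. A KL-regularized policy with finite rewards is never at that endpoint.

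We prove four results that apply away from it:

1. A finite-strength random dictatorship theorem with logarithmic error (Theorem 1).
2. A decoy-free sampler of strength about $\ln k$ (Theorem 2).
3. A matching impossibility for all rules that use rankings of length $k$ (Theorem 3).
4. Large unavoidable decoy effects for pairwise rules, and the optimal order of the effect under a finite leash (Theorems 4 and 5).

Inserting an answer that dominates others is a classical social-choice device. Our indistinguishable populations use Špalek's (2008) dual polynomial for OR, in the tradition of Linial and Nisan (1990). Logarithmically distributed numbers of trials appear in private selection (Papernot and Steinke 2022). The main new tool is a merge-or-split inequality (Lemma A.3).

## 2 Counting Votes from the Outside

Suppose pretraining acts only as the anchor, so that $\pi(y)\propto m(y)e^{u(y)/\beta}$ with a reward $u$ unaffected by the slate. New answers then only enlarge the normalizer, and no old answer gains. Any gain therefore reveals a second vote. This test makes sense for every algorithm.

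Fix a prompt and a countably infinite set of possible answers. An **election** consists of a finite nonempty slate $A$, pretraining weights $m:A\to(0,\infty)$, and a **profile**, which is a distribution over strict rankings of $A$. A **rule** $\pi$ maps each election to a distribution on its slate, and is unaffected by rescaling $m$.

For $S\subseteq B\subseteq A$, write $\pi(S\mid B)$ for the probability of $S$ when the rule is *rerun* with the weights and rankings restricted to $B$. We write $B+z$ and $B-z$ for adding and removing an answer. Throughout, $\log$ has base 2.

**Definition.** Let $\delta\ge0$ and $L\in[1,\infty]$. Each condition below ranges over all elections.

- A rule has **swing** $\delta$ if $\pi(S\mid A)\le\pi(S\mid B)+\delta$ whenever $S\subseteq B\subseteq A$. It is **decoy-free** (classically, *regular*) if it has swing 0.
- It has **strength** $L$ if, whenever all raters rank $z$ first,
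$$\pi(A-z\mid A)\le\frac{m(A-z)}{L\,m(z)}.$$
- It has **Pareto strength** $L$ if $\pi(y\mid A)\le m(y)/(L\,m(z))$ whenever all raters prefer $z$ to $y$.
- It is **$k$-wise** if it depends on the profile only through its restrictions to sets of at most $k$ answers.

Pareto strength implies strength by summation. For decoy-free rules the two coincide, and both follow from the case of two answers.

Strength asks for little, since it concerns only unanimous favorites. A Gibbs policy that gives such favorites a reward margin $\Delta$ has strength $e^{\Delta/\beta}$. Letting a random rater pick the best of $N$ draws from $m$ has strength $N$.

The class of rules is broad. A rule may use embeddings, declared classes, or standing weights, since it need not treat answers symmetrically. A fixed finite menu of outside comparators is also covered: consider profiles that rank that menu last, in a fixed order. Finally, consider any adaptive protocol that shows each independently sampled rater at most $k$ answers. The $k$-wise restrictions determine the law of its transcript, so its expected policy is a $k$-wise rule.

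## 3 One Vote: The Pull Toward Random Dictatorship

Let $f(y)$ be the share of raters who rank $y$ first. The rule that outputs $f$ is *random dictatorship*. It is decoy-free and ignores pretraining entirely. Every strong decoy-free rule is close to it.

Normalize $m(A)=1$ and put
$$\mathrm{CE}:=\sum_y f(y)\log\frac1{m(y)}.$$

**Theorem 1 (Finite-Strength Random Dictatorship).**

***(a) Decoy-free rules:*** *If $\pi$ is decoy-free with strength $L$, then in every election, each $y$ with $f(y)>0$ satisfies*
$$\pi(y\mid A)\ge f(y)\left(1-\frac{16\log\frac1{f(y)}+2\log\frac1{m(y)}+38}{L}\right).\tag{1}$$
*Consequently, in total variation,*
$$\mathrm{TV}\big(\pi(\cdot\mid A),f\big)\le\frac{18\,\mathrm{CE}+38}{L}.\tag{2}$$

***(b) Stability:*** *Suppose $\pi$ has swing $\delta$ and Pareto strength $L$, with $\varepsilon:=\delta+1/L\in(0,1]$. With $\mu:=\min_y m(y)$,*
$$\mathrm{TV}\big(\pi(\cdot\mid A),f\big)\le\varepsilon\left(17\log\frac1{\mu\varepsilon}+21\right).$$

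***(c) Tightness:*** *For each finite $L$, some decoy-free rule of strength $L$ is at distance exactly $1-2^{-\mathrm{CE}/L}$ from $f$ in every election with a unanimous favorite (Appendix B).*

Removing the menu vote thus nearly removes the anchor vote. A Gibbs policy whose rewards span $\beta\ln L$ multiplies no probability by more than $L$. In contrast, if $L\ge760$, a decoy-free rule must give probability at least $f(y)/2$ to every answer with $f(y),m(y)\ge2^{-L/40}$. Exponentially small niches pass through the leash.

Majorities also lose their amplification. As strength grows, an answer that wins every pairwise contest but is nobody's favorite disappears.

Part (b) includes a stability version of the anonymous Pattanaik-Peleg theorem. A Pareto-optimal voting rule with swing $\delta$ is within $O(\delta\log(|A|/\delta))$ of random dictatorship.

The difficulty lies in the logarithms. When the usual additivity argument is run with errors, it pays once for each group of raters, and so loses a factor of order $n$ on $n$ groups. Our argument pays once for each doubling of $n$.

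## 4 Short Rankings: Why the Second Vote Returns

### 4.1 Harmonic Best-of-$N$

Ordinary best-of-2 admits decoys. Suppose everyone ranks $z\succ y$, with weights $9:1$. Adding a last-ranked answer of weight 10 raises $y$ from 1% to 5.25%. Now use one draw with probability $2/3$ and two draws with probability $1/3$. The same addition lowers $y$ from 7% to about 5.1%. This cancellation holds in general.

Let $H_k:=\sum_{N=1}^k1/N$ and $H_0:=0$. For integers $1\le s\le k$, define the rule $\pi^{s,k}$ as follows. Draw $N\in\{s,\dots,k\}$ with probability proportional to $1/N$. Sample $N$ answers independently from $m$, and return one random rater's favorite among them.

**Theorem 2 (Harmonic Sampling).** *The rule $\pi^{1,k}$ is $k$-wise, is decoy-free, and has strength $H_k$. Moreover, increasing one answer's weight never raises another answer's probability. More generally, with $Z:=H_k-H_{s-1}$, the rule $\pi^{s,k}$ has strength $sZ$ and swing $H_{s-1}/Z$ (Appendix C).*

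### 4.2 The Logarithmic Law

Best-of-$k$ has strength $k$, while its decoy-free version guarantees only about $\ln k$. This exponential loss is unavoidable.

**Theorem 3 (Logarithmic Law).** *Let $k\ge2$. Every $k$-wise rule with strength $L$ and swing $\delta$ satisfies*
$$\frac{40}{L}+56\,\delta\ \ge\ \frac1{\log(4k)}.\tag{3}$$
*In particular, the supremum $L_k$ of the strengths of decoy-free $k$-wise rules obeys*
$$H_k\le L_k\le40\log(4k).$$
*Rankings of length $2^{\Theta(L)}$ are therefore necessary and sufficient for decoy-free alignment of strength $L$ (Appendix C).*

The theorem assumes no reward model, continuity, linearity in the profile, or clone invariance. It allows exact knowledge of $m$ and unlimited raters and computation. Together with Theorem 2, it shows that the optimal value of $\delta+1/L$ is $\Theta(1/\log k)$.

### 4.3 Pairwise Data and Finite Leashes

Variants of Table 1 give much larger swings when $k=2$.

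**Theorem 4 (Pairwise Collapse).** *Let $\pi$ be a 2-wise rule with swing $\delta$.*

***(a)*** *If it has strength $L$, then $\delta\ge1/4-L^{-1/2}$. If also $\delta=0$, then $L\le12$.*

***(b)*** *If it has Pareto strength $L\ge r^4$ for an integer $r\ge2$, then $\delta\ge1-3/r$ (Appendix C).*

A leash forces a swing even when full rankings are available. Say that a rule has **cap** $K$ if $\pi(y\mid A)\le K\,m(y)/m(A)$ always. Any rule that returns one of $K$ draws from $m$ has cap $K$, as does a Gibbs policy whose rewards span at most $\beta\ln K$.

**Theorem 5 (Leash Trade-Off).** *Let $K\ge2$ be an integer, let $\lambda:=\ln(2K)$, and suppose $8e\lambda\le L\le\sqrt K$. The infimum $\delta^\star$ of the swings of rules with strength $L$ and cap $K$ satisfies*
$$\frac{\ln(L/(8\lambda))}{24\lambda}\le\delta^\star\le\frac{2+2\ln(2L/\ln K)}{\ln K}.$$
*Thus $\delta^\star=\Theta\big(\log(L/\log K)/\log K\big)$ (Appendix C).*

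## 5 Scope, Open Problems, and Implications

Our results concern worst cases over all finite slates and all ordinal profiles. They do not measure how often decoys matter in deployed systems. The added answers may be strong or weak. The results also leave intact Redondo's (2026) invariance to reweighting and cloning under fixed classes, which is a different requirement.

Two quantitative questions remain open. One is the leading constant of $L_k$, which we have not optimized. The other is whether a $k$-wise rule of *infinite* strength can have swing tending to zero with $k$. Theorem 2 achieves this at every fixed finite strength.

For a designer, the menu vote cannot be removed by changing the loss function or hiring more raters. One must accept weak suppression, collect exponentially long rankings and approach random dictatorship, or tolerate decoys. Avoiding all three requires something outside our model, such as scores on a common cardinal scale or a restriction on how raters may disagree.

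## A Replacement and the Merge-or-Split Inequality

Put $\kappa:=1/L$. In this appendix $\pi$ has strength $L$ and swing $\delta$. A rule is *neutral* if it commutes with relabeling answers.

**Lemma A.1 (Symmetrization).** *There is a neutral rule $\bar\pi$ that inherits the swing, strength, Pareto strength, cap, and $k$-wise property of $\pi$, whichever apply. Given an election on $B$, a set $S\subseteq B$, and $\eta>0$, some relabeling $\iota$ that avoids any prescribed finite set satisfies $\pi(\iota S\mid\iota B)\ge\bar\pi(S\mid B)-\eta$.*

*Proof.* Identify the possible answers with the positive integers. Relabel the election by a uniformly random injection $\iota:B\to\{1,\dots,M\}$. Define $\bar\pi(S\mid B)$ as the limit of $\mathbb E\,\pi(\iota S\mid\iota B)$ along a fixed free ultrafilter on the values of $M$. This is a neutral rule.

The restriction of a uniform injection is uniform. Each listed property is a family of linear equalities or weak inequalities, so it survives averaging and limits. The probability that $\iota B$ meets a given finite set tends to zero, which proves the last claim. □

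**Lemma A.2 (Replacement).** *In an election on $U=S\sqcup S'\sqcup R\sqcup\{z\}$ with $S\ne\emptyset$, suppose all raters prefer $z$ to every member of $R$. Then*
$$\pi(S\mid U-z)\ge\pi(S\mid S+z)-\pi(S'\mid S'+z)-\kappa\frac{m(R)}{m(z)}-4\delta.$$
*If $S'=\emptyset$, the term $4\delta$ improves to $3\delta$.*

*Proof.* The swing and strength conditions give
$$\begin{aligned}
\pi(S\mid U)&\le\pi(S\mid U-z)+\delta,\\
\pi(z\mid U)&\le1-\pi(S\mid S+z)+\delta,\\
\pi(S'\mid U)&\le\pi(S'\mid S'+z)+\delta,\\
\pi(R\mid U)&\le\pi(R\mid R+z)+\delta\le\kappa\,m(R)/m(z)+\delta.
\end{aligned}$$
The left sides sum to 1. Omit the third line if $S'=\emptyset$. □

An **$n$-raffle** is an election on $G+o$, where $G$ is partitioned into nonempty blocks $G_1,\dots,G_n$ and $o$ is one further answer. A rater's ranking is generated in three steps:

1. Draw an internal order for each block, from an arbitrary fixed joint law.
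2. Independently, arrange the blocks one after another in uniformly random order.
3. Insert $o$ directly after the first block.

The raffle's **ratio** is $m(o)/m(G)$ and its **value** is $\pi(G\mid G+o)$. Each answer in $G$ loses to $o$ with probability $1-1/n$. Nevertheless, some raffle must have high value. Define
$$V(j,t):=1-\kappa-j(10\kappa+14\delta)-t(2\kappa+3\delta).$$

**Lemma A.3 (Merge or Split).** *If $\pi$ is neutral, then for all integers $j,t\ge0$ and all $\eta>0$, some $2^j$-raffle of ratio $2^t$ has value at least $V(j,t)-\eta$.*

*Proof.* Let $v_n\le1$ be the supremum of the values of $n$-raffles of ratio 1. Taking a single block with one answer gives $v_1\ge1-\kappa$.

Fix an $n$-raffle $E$ with $m(G)=m(o)=1$ and value $v$. Form an election $E_{1/2}$ by having each rater move $o$ to the top on an independent fair coin. Let $h$ be the probability that $\pi$ gives to $G$ in $E_{1/2}$.

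Take two copies $G^1,G^2$ of $G$, each of weight 1, and an answer $o$ of weight 2. Each rater draws internal orders as in $E$ and uses them in both copies. We arrange these answers in two ways.

**Merge.** For each $i$, join $G_i^1$ and $G_i^2$ into one block. One independent fair coin per rater decides which copy comes first inside every merged block. This defines an $n$-raffle of ratio 1. Call its value $v'$.

Insert a new answer $z$ of weight 1 directly after the $G^1$ part of the first block. All raters prefer $z$ to $o$. The restriction to $G^1+z$ is a copy of $E$. The restriction to $G^2+z$ is a copy of $E_{1/2}$, because the coin decides whether $z$ precedes or follows the first block of $G^2$.

Lemma A.2, with $S=G^1$, $S'=G^2$, and $R=\{o\}$, gives $G^1$ probability at least $v-h-2\kappa-4\delta$ in the merged raffle. The same argument applies to $G^2$. Hence
$$v'\ge2v-2h-4\kappa-8\delta.\tag{4}$$

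**Split.** Keep all $2n$ blocks separate. This defines a $2n$-raffle of ratio 1. Call its value $v''$.

Let $R=G^2+o$, which has weight 3. Insert $z$ of weight 1 directly above each rater's favorite in $R$. If the first block belongs to $G^1$, then $z$ directly follows it. Otherwise $z$ is first. The two cases are equally likely and are independent of the order on $G^1$. The restriction to $G^1+z$ is therefore a copy of $E_{1/2}$.

Lemma A.2, with $S'=\emptyset$, gives $G^1$ probability at least $h-3\kappa-3\delta$ in the split raffle. The same holds for $G^2$. Hence
$$v''\ge2h-6\kappa-6\delta.\tag{5}$$

**Combining.** Adding (4) and (5) cancels $h$:
$$v_n+v_{2n}\ge v'+v''\ge2v-(10\kappa+14\delta).$$
Taking the supremum over $E$ gives $v_{2n}\ge v_n-(10\kappa+14\delta)$. This proves the case $t=0$.

**Changing the ratio.** Take any raffle and multiply the weight of $o$ by $r\ge1$. Insert $z$ directly above $o$, with the old weight of $o$. The restriction to $G+z$ is the old raffle. Lemma A.2, with $S=G$ and $R=\{o\}$, gives
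$$\text{new value}\ \ge\ \text{old value}-r\kappa-3\delta.\tag{6}$$
Apply (6) $t$ times with $r=2$. □

## B Proofs for Section 3

Lemma A.3 provides one good raffle. The next lemma transfers its value to every election.

**Lemma B.1 (Transfer).** *Let $\pi$ have swing $\delta$ and Pareto strength $L$. Take an election with $m(A)=1$ and a set $S\subseteq A$ on which $m\ge\mu>0$. Choose integers $j,t\ge0$ and, for $y\in S$, integers $0\le a_y\le2^jf(y)$. Put $\alpha:=2^{-j}\sum_{y\in S}a_y$. Then*
$$\pi(S\mid A)\ge\alpha V(j,t)-\frac{2\kappa}{\sqrt{2^t\mu}}-3\delta.$$

*Proof.* Assume $\alpha>0$, since otherwise the claim is trivial. Apply Lemma A.3 to $\bar\pi$, and scale the resulting raffle so that
$$m(o)=\sqrt{2^t\mu},\qquad m(G)=\sqrt{\mu/2^t}.$$
Let $I$ index the $\alpha2^j$ blocks that receive the most probability, and let $G_I$ be their union. Then $\bar\pi(G_I\mid G+o)\ge\alpha V(j,t)-\eta$. Restrict the raffle to $G_I+o$, and use Lemma A.1 to relabel it away from $A$. This yields
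$$\pi(G_I\mid G_I+o)\ge\alpha V(j,t)-\delta-2\eta.\tag{7}$$

Assign each $i\in I$ to an answer $y_i\in S$, with exactly $a_y$ indices assigned to $y$. Let $J$ be the index of a rater's first block in the full raffle. Since $a_y2^{-j}\le f(y)$, we can couple the raffle profile with the profile on $A$ so that, whenever $J\in I$, the favorite in $A$ is $y_J$. Explicitly, when $J\in I$, draw from the profile on $A$ conditioned on that favorite. Otherwise, draw from the normalized unused part of the profile.

Define a ranking on $U=A\cup G_I\cup\{o\}$ by
$$\begin{array}{ll}
y_J\succ G_J\succ o\succ A-y_J\succ G_I\setminus G_J&\text{if }J\in I,\\
o\succ A\succ G_I&\text{if }J\notin I,
\end{array}$$
keeping the drawn order within each set. Its restrictions to $A$ and to $G_I+o$ have the given profiles.

All raters prefer $o$ to every member of $A\setminus S$, and prefer $y_i$ to every member of $G_i$. Pareto strength gives
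$$\pi(A\setminus S\mid U)+\pi(G_I\mid U)\le\frac{\kappa}{m(o)}+\frac{\kappa\,m(G)}{\mu}=\frac{2\kappa}{\sqrt{2^t\mu}}.$$
The swing condition gives
$$\pi(S\mid U)\le\pi(S\mid A)+\delta,\qquad\pi(o\mid U)\le1-\pi(G_I\mid G_I+o)+\delta.$$
The four probabilities on $U$ sum to 1. Substitute (7) and let $\eta\to0$. □

**Proof of Theorem 1(a).** Here $\delta=0$, so $\pi$ has Pareto strength $L$. Put $\ell:=\log(1/m(y))$.

First suppose $f(y)\ge2^{-j}$ for an integer $j\ge0$. Apply Lemma B.1 with $S=\{y\}$, $\mu=m(y)$, $a_y=1$, and $t=2j+\lceil\ell\rceil$. Since $2^t\mu\ge4^j$,
$$\pi(y\mid A)\ge2^{-j}\big(V(j,t)-2\kappa\big)\ge2^{-j}\big[1-\kappa(14j+2\ell+5)\big].\tag{8}$$

Now write $f(y)=\sum_{j\in D}2^{-j}$ in binary, and take a finite nonempty $D'\subseteq D$. Add new answers $Y=\{y_j:j\in D'\}$ with weights $2^{-j}m(y)$. Among the raters whose favorite is $y$, choose disjoint groups of population shares $2^{-j}$ for $j\in D'$. Group $j$ places $y_j$ directly after $y$. In all other cases, new answers are placed below $A$ in a fixed order.

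Let $U=A\cup Y$. Everyone prefers $y$ to each member of $Y$, so
$$\begin{aligned}
\pi(y\mid A)\ge\pi(y\mid U)&=1-\pi(A-y\mid U)-\pi(Y\mid U)\\
&\ge\pi(Y\mid U-y)-\kappa\sum_{j\in D'}2^{-j}.
\end{aligned}$$
The slate $U-y$ has total weight at most 1. On it, $y_j$ has normalized weight at least $2^{-j}m(y)$ and first-choice share at least $2^{-j}$. Apply (8) to each $y_j$, then let $D'$ increase to $D$:
$$\pi(y\mid A)\ge\sum_{j\in D}2^{-j}\big[1-\kappa(16j+2\ell+6)\big].$$

Let $j_0=\min D$, so that $j_0\le\log(1/f(y))+1$. We have
$$\sum_{j\in D}(j-j_0-1)2^{-j}\le2^{-j_0}\Big(-1+\sum_{i\ge2}(i-1)2^{-i}\Big)=0.$$
Thus $\sum_{j\in D}j2^{-j}\le f(y)\big(\log(1/f(y))+2\big)$, which proves (1).

For (2), sum the deficits $\max\{f(y)-\pi(y\mid A),0\}$ and use Gibbs' inequality $\sum_yf(y)\log(1/f(y))\le\mathrm{CE}$. □

**Proof of Theorem 1(b).** For any $S\subseteq A$, take $j=t=\lceil\log(1/(\mu\varepsilon))\rceil$ and $a_y=\lfloor2^jf(y)\rfloor$. Since $|S|\le1/\mu$, we have $f(S)-\varepsilon\le\alpha\le1$. Also $2^t\mu\ge1$ and $0\le1-V(j,j)\le\kappa+17j\varepsilon$. Lemma B.1 gives
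$$f(S)-\pi(S\mid A)\le\varepsilon+\kappa+17j\varepsilon+2\kappa+3\delta=(17j+4)\varepsilon.$$
Maximize over $S$ and use $j\le\log(1/(\mu\varepsilon))+1$. □

**Lemma B.2 (Quantile Rules).** *Let $\phi:[0,1]\to[0,1]$ be continuous, increasing, concave, and continuously differentiable on $(0,1]$, with $\phi(0)=0$ and $\phi(1)=1$. Suppose $q\phi'(q)$ is nondecreasing. Let $Q_y$ be the weight that a random rater ranks strictly above $y$. Then the rule*
$$\pi(y\mid A):=\mathbb E\left[\phi\Big(\frac{Q_y+m(y)}{m(A)}\Big)-\phi\Big(\frac{Q_y}{m(A)}\Big)\right]$$
*is decoy-free, and $\pi(y\mid A)$ is nonincreasing in every other answer's weight.*

*Proof.* For each rater, the terms telescope to 1. Let $Q'_y$ be the weight ranked below $y$. For $u,v>0$, put $g(u,v):=\phi'(q)/(u+v)$, where $q=u/(u+v)$. Then
$$\pi(y\mid A)=\mathbb E\int_0^{m(y)}g\big(Q_y+s,\ Q'_y+m(y)-s\big)\,ds.$$
Concavity makes $g$ nonincreasing in $u$. The identity $g=q\phi'(q)/u$ makes it nonincreasing in $v$. Adding answers or increasing other weights can only increase $Q_y$ and $Q'_y$. □

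**Proof of Theorem 1(c).** Take $\phi(q)=q^\kappa$ in Lemma B.2. A unanimous favorite of normalized weight $q$ receives $q^\kappa$. Since $1-q^\kappa\le\kappa\ln(1/q)\le\kappa(1-q)/q$, the rule has strength $L$. Its distance from $f$ is $1-q^\kappa=1-2^{-\mathrm{CE}/L}$. □

## C Proofs for Section 4

**Proof of Theorem 2.** The rule $\pi^{s,k}$ shows one rater at most $k$ answers, so it is $k$-wise. It has the form in Lemma B.2 with
$$\phi(q)=\frac1Z\sum_{N=s}^k\frac{1-(1-q)^N}{N}.$$
It has strength $sZ$ because
$$1-\phi(q)\le\frac1{sZ}\sum_{N\ge1}(1-q)^N=\frac{1-q}{sZq}.$$
For $s=1$, the function $\phi$ is concave and $q\phi'(q)=(1-(1-q)^k)/H_k$ is increasing, so Lemma B.2 applies.

For $s>1$, write $Z\pi^{s,k}=H_k\pi^{1,k}-H_{s-1}\pi^{1,s-1}$, and evaluate this identity on a fixed set while enlarging the slate. The first term cannot increase, and the second changes by at most $H_{s-1}$. □

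The next lemma is a form of Špalek's (2008) construction. We include its proof.

**Lemma C.1 (Matching Moments).** *For $k\ge2$, there are random integers $T^+,T^-\in[0,4k^2]$ with equal moments of orders $1,\dots,k-1$, such that $T^-\ge1$ always and $\Pr[T^+=0]=1/2$.*

*Proof.* Put $d=k-1$ and $X=\{0,1\}\cup\{4i^2:1\le i\le d\}$, so that $|X|=k+1$. For $t\in X$, let $c_t:=\prod_{s\in X\setminus\{t\}}(s-t)^{-1}$. Lagrange interpolation gives $\sum_tc_tp(t)=0$ for every polynomial $p$ of degree below $k$.

We have $c_0=4^{-d}(d!)^{-2}>0$ and $c_1<0$. The identity
$$\prod_{1\le l\le d,\ l\ne i}|l^2-i^2|=\frac{(d-i)!\,(d+i)!}{2i^2}$$
gives
$$\frac{|c_{4i^2}|}{c_0}=\frac2{4i^2-1}\cdot\frac{(d!)^2}{(d-i)!\,(d+i)!}\le\frac1{2i-1}-\frac1{2i+1}.$$
These ratios sum to less than 1.

Normalize the positive and negative parts of $(c_t)$. The resulting laws have the required equal moments. The positive law has mass above $1/2$ at zero, and the negative law has none. Let $T^-$ have the negative law. Let $T^+$ have the mixture of the two laws that puts mass exactly $1/2$ at zero. □

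**Proof of Theorem 3.** By Lemma A.1, assume $\pi$ is neutral. Put $j=\lceil\log(4k^2)\rceil$ and $n=2^j$. Take an $n$-raffle with $m(G)=m(o)=1$ and value at least $V(j,0)-\eta$.

Form elections $E^+$ and $E^-$ by placing $o$ after exactly $T^+$ or $T^-$ blocks, respectively. In each case this number is drawn independently of the order on $G$.

*The two elections have the same $k$-wise restrictions.* This is clear for sets that omit $o$. A set of at most $k$ answers containing $o$ meets $r\le k-1$ blocks. Fix an ordering of those blocks and $o$, with $i$ blocks above $o$. Given $T^\pm=t$, its probability is
$$\binom ti\binom{n-t}{r-i}\frac{(n-r)!}{n!}.$$
This is a polynomial in $t$ of degree at most $k-1$, so its two expectations agree. The internal orders are independent of this ordering and have the same law in both elections. Hence $\pi$ gives the same output on $E^+$ and $E^-$.

*In $E^-$, the set $G$ gets high probability.* Insert $z$ of weight 1 directly after the first block. Since $T^-\ge1$, everyone prefers $z$ to $o$. The restriction to $G+z$ is the original raffle. Lemma A.2 gives
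$$\pi(G\mid G+o)\ge V(j,0)-\eta-\kappa-3\delta.$$

*In $E^+$, the answer $o$ gets nearly one half or more.* Insert $z$ of weight 1 directly above the first block. Everyone prefers $z$ to all of $G$, and exactly half prefer $o$ to $z$. Neutrality gives $\pi(o\mid\{o,z\})=1/2$. Lemma A.2 gives
$$\pi(o\mid G+o)\ge\tfrac12-\kappa-3\delta.$$

The two probabilities sum to 1. Letting $\eta\to0$ and using $j\le2\log k+3$,
$$1\le(20j+6)\kappa+(28j+12)\delta\le(40\kappa+56\delta)\log(4k).$$
This is (3). The bound $L_k\ge H_k$ is Theorem 2. □

**Proof of Theorem 4.** Assume $\pi$ is neutral and give all answers equal weight. A neutral 2-wise rule is then uniform on any slate where all pairs are tied.

**(a)** Take answers $z_1,z_2$ and disjoint sets $D_1,D_2$ of $n$ further answers each. Half the raters rank $z_1\succ D_1\succ z_2\succ D_2$. The others rank $z_2\succ D_2\succ z_1\succ D_1$, with the order inside each $D_i$ reversed.

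All pairs in $D_{3-i}+z_i$ are tied, so $z_i$ gets at most $1/(n+1)+\delta$ on the full slate. On $D_i+z_i$, the answer $z_i$ is unanimously first, so $D_i$ gets at most $n\kappa+\delta$ on the full slate. Therefore
$$1\le\frac2{n+1}+2n\kappa+4\delta.$$
Taking $n=\lfloor\sqrt L\rfloor$ proves the first claim, with $n\to\infty$ if $L=\infty$. Taking $n=3$ proves the second.

**(b)** Take $r$ disjoint groups $D_i+z_i$ with $|D_i|=r^2$. Each rater lists the groups in uniformly random order. Within group $i$, the rater puts $z_i$ first and orders $D_i$ uniformly at random.

On the full slate, the dominated answers get at most $r^3\kappa\le1/r$ in total. By symmetry, $S=\{z_2,\dots,z_r\}$ gets at least $(1-1/r)^2\ge1-2/r$. On $S\cup D_1$ all pairs are tied, so $S$ gets $(r-1)/(r-1+r^2)\le1/r$. The difference is at least $1-3/r$. □

**Proof of Theorem 5.** For the lower bound, assume $\pi$ is neutral. Put
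$$u:=\ln(L/(8\lambda))\in[1,\lambda],\qquad t:=\lceil\lambda/u\rceil\le2\lambda/u,\qquad r:=(2K)^{1/t}\le e^u.$$
A 1-raffle with one answer in its block and ratio $r$ has value at least $1-r\kappa$. After $t-1$ applications of (6), its ratio is $2K$ and its value is at least $1-t(r\kappa+3\delta)$. The cap bounds this value by $K/(2K+1)<1/2$. Hence
$$3\delta\ge\frac1{2t}-r\kappa\ge\frac u{4\lambda}-\frac1{8\lambda}\ge\frac u{8\lambda}.$$

For the upper bound, use $\pi^{s,K}$ with $s=\lceil2L/\ln K\rceil$. It has cap $K$. The hypotheses imply $L>30$ and $\ln K>4$, so $2\le s\le L/2+1\le\sqrt K$. Thus $Z\ge\ln(K/s)\ge\frac12\ln K$. By Theorem 2, the rule has strength $sZ\ge L$ and swing
$$\frac{H_{s-1}}Z\le\frac{2+2\ln(2L/\ln K)}{\ln K}.\qquad\square$$
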